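\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\mI}{\mathbb I}
\newcommand{\mP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf Beyond the Last Step: Globally Optimal Monotone Testing with FWER Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone procedures for testing $K$ hypotheses that maximize the expected number of true discoveries under strong control of the family-wise error rate. Karmakar, Heller and Rosset (2025) found the best test of the complete null when every other local test of a closed testing procedure is held fixed. This settles the problem only for $K=2$. We prove a Neyman--Pearson theorem that optimizes many local tests jointly. Under their assumptions on the power objective, it covers all $2^{K-1}$ tests that involve a given hypothesis. Under an additional steepness condition it covers the whole hierarchy: for every $K$, the optimal monotone procedure is unique and solves a linear program. The steepness exponent cannot be lowered. For normal means, the global result holds for the single, average and two-group objectives once the design effect exceeds an explicit threshold. For fixed $K$, the optimum can then be approached within $\epsilon$ by a finite linear program of size polynomial in $1/\epsilon$.
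\end{abstract}

\section{Introduction}

A procedure for testing $K$ hypotheses controls the family-wise error rate (FWER) at level $\alpha$ if, whatever the true parameters, it makes a false rejection with probability at most $\alpha$. Many procedures meet this requirement. One way to choose among them is to fix a power objective, such as the expected number of true discoveries under a design alternative, and to maximize it. It is natural to search only among \emph{monotone} procedures, for which lowering a $p$-value never removes a discovery.

Without monotonicity, the search can be cast as a linear program \citep{rosenblum,rosset}. \citet{dubey} recently gave an algorithm for any number of exchangeable hypotheses. Their error constraints are imposed at the design alternative, and solutions of this type need not be monotone.

Less is known when monotonicity is required. \citet{lehmann} proved maximin properties of stepwise procedures under a stronger notion of monotonicity. \citet{ristl} optimized monotone tests of individual intersection hypotheses for discrete data. \citet{heller} found the optimal monotone procedure for $K=2$, and \citet{li} solved a minimax regret version, also for $K=2$. For general $K$, the strongest result we know is the \emph{last-step} theorem of \citet{karmakar}, which optimizes one of the $2^K-1$ local tests of a closed testing procedure given all the others. Their \emph{bottom-up} (BU) procedure applies this theorem repeatedly to surrogate objectives. They show by example that BU can be suboptimal, and point to the lack of an optimality guarantee for $K\ge3$ as a gap in the theory.

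In this work we replace the last step by a joint optimization over many local tests, and over all of them when the objective is steep enough. In \S~\ref{sec:form} we state the problem and a linear relaxation of it. The main result, in \S~\ref{sec:main}, gives a condition under which the relaxation is exact and the optimal decisions are unique. It contains the last-step theorem as the case of one free test. In \S~\ref{sec:two} we apply it to the three objectives of \citet{karmakar} for normal means, and in \S~\ref{sec:comp} we show how to approximate the optimum. We discuss what remains open in \S~\ref{sec:disc}. Proofs are in the Supplementary material.

\subsection{Closed testing and the last step: a review}\label{sec:review}

Let $p\in(0,1)^K$ be the $p$-values for the null hypotheses $H_{01},\dots,H_{0K}$. For $I\subseteq[K]=\{1,\dots,K\}$ write $p_I=(p_i)_{i\in I}$. A function is \emph{monotone} if it is non-increasing in every coordinate, and a \emph{lower set} is a set with a monotone indicator. All sets and functions are Borel, and $\vol$ is Lebesgue measure.

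For independent $p$-values, a level $\alpha$ \emph{local test} of $\bigcap_{i\in I}H_{0i}$ is a function $\phi_I:(0,1)^I\to\{0,1\}$ with $\int\phi_I\le\alpha$. The closed testing (CT) procedure of \citet{marcus} makes the decisions $D_k(p)=\prod_{I\ni k}\phi_I(p_I)$, and it controls the FWER. We measure the power of a policy $D:(0,1)^K\to\{0,1\}^K$ by
\begin{equation}\label{eq:power}
\Pi(D)=\sum_{k=1}^K\int a_k(p)D_k(p)\,dp .
\end{equation}

Theorem 3.1 of \citet{karmakar} assumes that the $a_k$ are continuous and strictly decreasing in each coordinate, and fixes $\phi_I$ for every $I\ne[K]$. It states that the best level $\alpha$ choice of the remaining test is
\begin{equation}\label{eq:last}
\phi_{[K]}(p)=\mI\Big(\sum_k a_k(p)\prod_{I\ni k,\ I\neq[K]}\phi_I(p_I)>t\Big)
\end{equation}
for a suitable $t$, and that this test is monotone if the fixed tests are. Since $\Pi$ is linear in any one local test, this is a Neyman--Pearson problem. Once several tests are free, $\Pi$ involves their product and that argument no longer applies.

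\section{Problem formulation and assumptions}\label{sec:form}

Throughout, $K\ge2$, $0<\alpha<1$, and the next two assumptions are in force.

\begin{assumption}\label{as:model}
The $p$-values are independent, and $p_k$ is uniform under $H_{0k}$. For every $k$ and $\epsilon>0$, the supremum of $\mP(p_k<\epsilon)$ over the alternatives to $H_{0k}$ is one.
\end{assumption}

\begin{assumption}\label{as:obj}
The coefficients $a_k$ are positive, integrable and monotone on $(0,1)^K$.
\end{assumption}

The goal is to solve
\begin{equation}\label{eq:opt}
\max_D\ \Pi(D)\quad\text{s.t. $D$ is monotone and controls the FWER at level $\alpha$.}
\end{equation}
The following reduction is due to \citet[\S~2.1]{karmakar}. A short proof is included in \S~\ref{pf:red}.

\begin{prop}\label{prop:red}
If $D$ satisfies the constraints in \eqref{eq:opt}, there is a CT procedure with monotone level $\alpha$ local tests, and with $\phi_{\{k\}}=\mI(p_k\le\alpha)$, that rejects every hypothesis $D$ rejects.
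\end{prop}

\subsection{Problem formulation with a family of free tests}

Let $\F$ be a family of nonempty subsets of $[K]$ with $[K]\in\F$, and put $\F_k=\{I\in\F:k\in I\}$. The tests indexed by $\F$ are to be optimized. For each nonempty $I\notin\F$ we fix a monotone level $\alpha$ local test $\psi_I$, and we set
\[
b_k(p)=a_k(p)\prod_{I\ni k,\ I\notin\F}\psi_I(p_I).
\]
The last step is the case $\F=\{[K]\}$. The \emph{global problem} is the case $\F=\{I:|I|\ge2\}$ with $\psi_{\{k\}}=\mI(p_k\le\alpha)$.

We also allow the designer to prescribe, for each $I\in\F$, a \emph{core}: a lower set $N_I\subseteq(0,1)^I$ with $\vol(N_I)<\alpha$ on which the test must reject. Cores are empty unless stated otherwise.

\begin{definition}[Relaxed problem]
A \emph{suite} is a collection $\phi=(\phi_I)_{I\in\F}$ of functions on $(0,1)^I$ with $\mI_{N_I}\le\phi_I\le1$. It is \emph{feasible} if $\int\phi_I\le\alpha$ for all $I$, and \emph{nonrandomized} if every $\phi_I$ is an indicator. Its decisions and power are
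\[
d_k(p)=\min_{I\in\F_k}\phi_I(p_I),\qquad \Pi(\phi)=\sum_k\int b_kd_k .
\]
We write $V$ for the supremum of $\Pi(\phi)$ over feasible suites, and call a feasible suite \emph{optimal} if it attains $V$.
\end{definition}

For a nonrandomized suite, $\Pi(\phi)$ is the power of the CT procedure. In general it is the power obtained by drawing one uniform variable $U$ and using the tests $\mI(\phi_I\ge U)$. Finding $V$ is an infinite linear program, with constraints $d_k\le\phi_I$ for $I\in\F_k$. By Proposition~\ref{prop:red}, the value $V$ of the global problem bounds the value of \eqref{eq:opt} from above. The question is when a monotone nonrandomized suite attains this bound.

\section{Optimizing many local tests for a power objective}\label{sec:main}

Our condition says that when $p$ is moved toward the origin, $a_k$ gains more than is lost in volume in the coordinates that a free test does not see.

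\begin{assumption}[Steepness]\label{as:steep}
There are maps $T_sp=(T_{s,1}(p_1),\dots,T_{s,K}(p_K))$, $0<s<1$, with the following properties. Each $T_{s,j}:(0,1)\to(0,1)$ has a continuous positive derivative, $T_{s,j}(x)\le x$, and $T_{s,j}(x)\to x$ as $s\uparrow1$. Moreover,
\begin{equation}\label{eq:steep}
a_k(T_sp)\prod_{j\notin I}T_{s,j}'(p_j)>a_k(p)
\end{equation}
whenever $I\in\F_k$, $b_k(p)>0$ and $(T_sp)_I\notin N_I$.
\end{assumption}

To describe the solution, we divide the reward for each discovery among the tests that must agree to it.

\begin{definition}[Allocation]
An \emph{allocation} is a collection of functions $w_{kI}\ge0$ on $(0,1)^K$, for $k\in[K]$ and $I\in\F_k$, with $\sum_{I\in\F_k}w_{kI}=1$. It gives the test $\phi_I$ the score and the Neyman--Pearson value
\[
\sigma^w_I(p_I)=\int\sum_{k\in I}w_{kI}(p)b_k(p)\,dp_{[K]\setminus I},\qquad
\beta_I(w)=\max\Big\{\int\sigma_I^wf:\ \mI_{N_I}\le f\le1,\ \int f\le\alpha\Big\}.
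\]
\end{definition}

Our main result is the following. See \S~\ref{pf:main} for the proof.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:model}--\ref{as:steep}:
\begin{enumerate}
\item There is a feasible, monotone, nonrandomized suite $\phi^*$ with
\[
\Pi(\phi^*)=V=\min_w\sum_{I\in\F}\beta_I(w).
\]
Its CT procedure $D^*$ is monotone and controls the FWER.
\item A feasible suite $\phi$ is optimal if and only if there is an allocation $w$ such that each $\phi_I$ attains $\beta_I(w)$, and $w_{kI}b_k(\phi_I-d_k)=0$ almost everywhere (a.e.) for all $k$ and $I\in\F_k$.
\item Every optimal suite, whether or not it is randomized or monotone, has $d_k=D_k^*$ a.e.\ on $\{b_k>0\}$.
\item If the problem is invariant under relabeling the hypotheses, $\phi^*$ can be chosen to be invariant as well.
\end{enumerate}
\end{theorem}

By part 2, each $\phi_I^*$ thresholds its score $\sigma_I^w$, apart from its core and ties. The BU procedure also assigns an objective to each intersection, by a fixed projection rule. The theorem shows that a minimizing allocation supplies the correct objectives. When $\F=\{[K]\}$ there is only one allocation, and we recover \eqref{eq:last}.

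The duality in the theorem is a continuous analogue of the network-flow dual for selection problems \citep{rhys}. Passing from a relaxed solution to its level sets is standard in submodular optimization \citep{lovasz,bach}. These tools do not suffice, because the level sets need not have size $\alpha$. The main step is a comparison inequality, Lemma~\ref{lem:slide}, which forces them all to make the same decisions. It compares one solution with a displaced copy of another, in the spirit of the sliding method of \citet{bn}. For a single intersection test with $K=2$, \citet{li} remove randomization by a related device, rearrangement along a fixed direction.

Our first corollary asks nothing of the objective beyond what the last-step theorem asks. It follows by letting $T_s$ multiply $p_j$ by $s$ and fix the other coordinates.

\begin{corollary}[Half of the hierarchy]\label{cor:half}
Suppose every $a_k$ is strictly decreasing in $p_j$. Then Theorem~\ref{thm:main} applies whenever all members of $\F$ contain $j$. In particular, it optimizes jointly the $2^{K-1}$ local tests that involve $H_{0j}$.
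\end{corollary}

The second corollary follows by taking $T_sp=sp$ and using Proposition~\ref{prop:red}.

\begin{corollary}[The last $r$ steps]\label{cor:r}
Let $1\le r\le K-1$, and suppose that $s\mapsto s^{r-1}a_k(sp)$ is strictly decreasing on $(0,1]$ for all $k$ and $p$. Then Theorem~\ref{thm:main} applies to the top $r$ levels, $\F=\{I:|I|>K-r\}$. For $r=K-1$, the procedure $D^*$ of the global problem solves \eqref{eq:opt}, and it is the only solution up to null sets.
\end{corollary}

The case $r=1$ is the last step, and for $K=2$ it gives the optimality result of \citet{heller} for objectives of the form \eqref{eq:power}. For an example with larger $K$, take average power against Beta alternatives, $a_k(p)=\prod_j\gamma_jp_j^{\gamma_j-1}$ with $0<\gamma_j<1$. The corollary solves \eqref{eq:opt} whenever $\sum_j\gamma_j<2$. For $K=10$, $\alpha=0.05$ and equal $\gamma_j$, this includes every design in which Bonferroni's method has power at least $0.35$.

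\begin{remark}[Fixed tests that are not monotone]\label{rem:lyap}
The optimality part of the last-step theorem allows arbitrary fixed tests. For the families in Corollary~\ref{cor:half}, a nonrandomized suite attains $V$ in that generality too; see the end of \S~\ref{pf:main}.
\end{remark}

\subsection{Sharpness of the steepness exponent}

For the global problem, the exponent $K-2$ in Corollary~\ref{cor:r} is the best possible. The construction is in \S~\ref{pf:sharp}.

\begin{prop}\label{prop:sharp}
Let $K\ge3$, $0<\alpha<1$ and $0\le\rho<K-2$. There are continuous coefficients $a_k$, satisfying Assumption~\ref{as:obj} and strictly decreasing in each coordinate, such that $s\mapsto s^\rho a_k(sp)$ is strictly decreasing for all $k$ and $p$, but the value of \eqref{eq:opt} is strictly less than the value $V$ of the global problem.
\end{prop}

\section{The global optimum for two-group objectives}\label{sec:two}

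Let $g>0$ be a continuously differentiable density on $(0,1)$ with $g'<0$, let $0\le\pi\le1$, and consider the global problem with
\begin{equation}\label{eq:two}
a_k(p)=g(p_k)\prod_{j\ne k}h(p_j),\qquad h=1-\pi+\pi g .
\end{equation}
Up to constant factors, $\pi=0,\frac12,1$ give the objectives $\Pi_1$, $\Pi_{mix}$ and $\Pi_{avg}$ of \citet{karmakar}. These count true discoveries when one null is false, when each null is false with probability $\frac12$, and when all nulls are false. Let $G$ and $H$ be the distribution functions of $g$ and $h$. The relevant measure of steepness is the elasticity
\[
e(x)=-\frac{d\log g(x)}{d\log H(x)}=-\frac{H(x)g'(x)}{h(x)g(x)} .
\]
The next two propositions are proved in \S~\ref{pf:el} and \S~\ref{pf:core}.

\begin{prop}\label{prop:el}
Assumption~\ref{as:steep} holds in each of the following cases.
\begin{enumerate}
\item $N_I=\{\min_{i\in I}p_i\le c_{|I|}\}$, where $0\le c_m\le\alpha/m$ and $\inf_{c_m<x\le\alpha}e(x)>K-m$ for $m=2,\dots,K$.
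\item $\pi=1$ and $N_I=(0,c]^I$, where $0\le c\le\alpha$ and $\inf_{x>c}e(x)>K-2$.
\end{enumerate}
\end{prop}

For normal means $e(x)\to0$ as $x\to0$, so this proposition needs nonempty cores. However, small cores cost nothing, because optimal suites reject on them anyway. Put
\[
\xi=\frac{\alpha}{2K},\qquad \Gamma_0=\frac{G(\alpha)-G(\xi)}{\xi},\qquad
\Gamma=\Gamma_0\max\Big\{1,\frac{1-H(\xi)}{1-\pi}\Big\}^{K-1}\quad(\text{for }\pi<1).
\]

\begin{prop}\label{prop:core}
Let $\phi$ be optimal for the global problem without cores, and let $I\in\F$.
\begin{enumerate}
\item If $\pi<1$, $0<c\le\xi$ and $g(c)\ge\Gamma$, then $\phi_I=1$ a.e.\ on $\{\min_{i\in I}p_i\le c\}$.
\item If $\pi=1$, $0<c\le\alpha$ and $K\min_{2\le m\le K}g(c)^mG(c)^{K-m}>\Gamma_0$, then $\phi_I=1$ a.e.\ on $(0,c]^I$.
\end{enumerate}
\end{prop}

\subsection{Normal means}

Let $p_k=\Phi(X_k)$, where $X_k\sim N(0,1)$ under the null and $X_k\sim N(-\mu,1)$ under the design alternative, with $\mu>0$. Write $\varphi$ for the standard normal density and $z=\Phi^{-1}(x)$. Then $g(x)=\exp(-\mu z-\mu^2/2)$, $G(x)=\Phi(z+\mu)$, and
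\begin{equation}\label{eq:enormal}
e(x)=\mu\,\frac{(1-\pi)\Phi(z)+\pi\Phi(z+\mu)}{(1-\pi)\varphi(z)+\pi\varphi(z+\mu)} .
\end{equation}
Combining the two propositions solves the original problem, with no cores; see \S~\ref{pf:normal}.

\begin{theorem}\label{thm:normal}
Let $K\ge3$, $\alpha\le\frac12$ and $\zeta=\Phi^{-1}(1-\alpha/(2K))$. In each of the following cases, the conclusions of Theorem~\ref{thm:main} hold for the global problem without cores, so that $D^*$ is the a.e.\ unique solution of \eqref{eq:opt}.
\begin{enumerate}
\item The objective is $\Pi_{avg}$ and $\mu\ge2\zeta$.
\item The objective is $\Pi_{mix}$, $\mu\ge2\zeta$ and $\mu>2(K-2)\varphi(\Phi^{-1}(\alpha))$.
\item The objective is $\Pi_1$ and $\mu\ge K(\zeta+1)$.
\item $\alpha=0.05$ and the design is one of those in Table~\ref{tab}.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
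Objective & $K$ & $\mu$ & Bonferroni power & $\Phi^{-1}(c)$ & Proposition \ref{prop:core} & $e(c)>K-2$\\
\midrule
$\Pi_{mix}$ & 3 & 2 & 0.45 & $-3.3$ & $99>95$ & $1.12>1$\\
$\Pi_{mix}$ & 5 & 3 & 0.75 & $-3.2$ & $164>156$ & $3.21>3$\\
$\Pi_{mix}$ & 10 & 4 & 0.92 & $-3.2$ & $121>114$ & $10.8>8$\\
$\Pi_{avg}$ & 10 & 3.1 & 0.70 & $-2.3$ & $155>125$ & $8.43>8$\\
\bottomrule
\end{tabular}
\caption{Designs at $\alpha=0.05$ for which Propositions \ref{prop:el} and \ref{prop:core} are checked directly. The sixth column gives the two sides of the inequality in Proposition~\ref{prop:core}, rounded toward each other.}
\label{tab}
\end{table}

As the table shows, the thresholds in cases 1--3 are conservative. In all four cases the optimum is symmetric, so the usual restriction to symmetric procedures loses nothing.

\begin{remark}[The recommended design of \citealt{karmakar}]\label{rem:holm}
In their main simulation they recommend $\Pi_{mix}$ with $K=10$, $\alpha=0.05$ and $\mu=3.1$. Proposition~\ref{prop:core} is too weak for this design, but Proposition~\ref{prop:el} holds with $c_m=\alpha/(2m)$; see \S~\ref{pf:normal}. Theorem~\ref{thm:main} therefore gives the unique optimum among all monotone FWER controlling procedures that reject at least what the procedure of \citet{holm} rejects at level $\alpha/2$.
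\end{remark}

The next proposition is proved in \S~\ref{pf:neg}. Its first part shows that $D^*$ strictly improves on BU for $\Pi_{avg}$ and $K=3$ whenever Theorem~\ref{thm:normal} applies. Its second part shows that the order $\sqrt{\log K}$ of the threshold in case 1 cannot be reduced.

\begin{prop}\label{prop:neg}
Consider the global problem for normal means, without cores.
\begin{enumerate}
\item For $K=3$, $\Pi_{avg}$ and every $\mu>0$, the BU procedure has power less than $V$.
\item Fix $\alpha$. If $K$ is large enough and $\mu\le\sqrt{(\log K)/3}$, then for every $\pi$, no symmetric, monotone, nonrandomized feasible suite attains $V$.
\end{enumerate}
\end{prop}

\section{Computing the optimal procedure}\label{sec:comp}

For a rate of convergence we need steepness with a margin. Suppose that for some $0<\kappa\le1$,
\begin{equation}\label{eq:margin}
a_k(T_sp)\prod_{j\notin I}T'_{s,j}(p_j)\ge s^{-\kappa}a_k(p),\qquad
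a_k(T_sp)\prod_{j=1}^KT'_{s,j}(p_j)\ge s^Ka_k(p).
\end{equation}
The first inequality is required wherever \eqref{eq:steep} is, and the second everywhere. Both hold in the Beta example and under Proposition~\ref{prop:el}. Hence they hold in all cases of Theorem~\ref{thm:normal}, after imposing cores that do not change the optimum.

Given an integer $n$ and $0<\eta<1$, the algorithm has three steps.
\begin{enumerate}
\item Divide each axis into $n$ equal intervals.
\item Maximize $\Pi$ over the feasible suites of the form $\phi_I=\max(y_I,\mI_{N_I})$, where $y_I$ is monotone, $[0,1]$-valued and constant on grid cells. Call the solution $\phi^n$.
\item Return the CT procedure $\hat D$ whose free tests have the rejection regions
\[
\hat A_I=N_I\cup\{(1-\eta)x:\ \phi^n_I(x)\ge1-\eta\}.
\]
\end{enumerate}
For fixed $K$, step 2 is a linear program with $O(n^K)$ variables and constraints. Its coefficients are integrals over the pieces into which the cores cut the cells. The following guarantee is proved in \S~\ref{pf:comp}.

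\begin{prop}\label{prop:comp}
Suppose Assumption~\ref{as:steep} and \eqref{eq:margin} hold, and let $\delta_n=\sum_k\sup\{\int_Ea_k:\vol(E)\le K/n\}$. Then $\hat D$ is monotone, controls the FWER at level $\alpha$, and satisfies
\[
\Pi(\hat D)\ge(1-2K\eta)V-\frac{\delta_n}{\kappa\eta^2}.
\]
\end{prop}

For Beta and normal alternatives, $a_k\in L^q$ for some $q>1$, so $\delta_n=O(n^{-(1-1/q)})$ by H\"older's inequality. With $\eta=\delta_n^{1/3}$, a grid of size polynomial in $1/\epsilon$ therefore gives power at least $V-\epsilon$.

\section{Summary and Discussion}\label{sec:disc}

We extended last-step optimality from one local test to half of the closed testing hierarchy with no further condition on the objective, and to the whole hierarchy for steep objectives. The second extension solves the monotone design problem for any $K$. The design alternative affects only power: the procedures control the FWER under all alternatives.

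Two questions remain. First, we have not solved \eqref{eq:opt} for every objective, and in particular not for weak normal signals. Propositions \ref{prop:sharp} and \ref{prop:neg} show that the conclusions of Theorem~\ref{thm:main} can fail there, although $V$ remains an upper bound. Second, our linear program grows exponentially with $K$, so it does not replace BU as a practical method for large families. We have not measured numerically how much power BU loses. Any allocation gives an upper bound on $V$, which may be a convenient way to do so.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bf Supplementary material\end{center}

\section{Proofs}

We use three elementary facts about a lower set in $(0,1)^m$. First, its boundary is null, since inside the cube it meets each line parallel to $(1,\dots,1)$ at most once. Second, in the grid of side $1/n$, the cells that meet both the set and its complement have total volume at most $m/n$. This is because each of the at most $mn^{m-1}$ diagonal chains of cells contains at most one such cell. Third, the indicators of lower sets are compact in $L^1$. They are totally bounded by the second fact, and closed because a pointwise upper limit of monotone indicators is a monotone indicator.

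\subsection{Proof of Proposition \ref{prop:red}}\label{pf:red}

Let $\phi_I^\epsilon(p_I)$ be $\max_{k\in I}D_k$ evaluated with all coordinates outside $I$ set to $\epsilon$. If $I$ is the set of true nulls, monotonicity and independence give
\[
\alpha\ge\mathrm{FWER}\ge\mP(p_j<\epsilon\text{ for all }j\notin I)\int\phi_I^\epsilon .
\]
By Assumption~\ref{as:model}, $\int\phi^\epsilon_I\le\alpha$. As $\epsilon\downarrow0$, $\phi_I^\epsilon$ increases to a monotone level $\alpha$ test $\phi_I$, and $\phi_I(p_I)\ge D_k(p)$ for $k\in I$. Finally, a monotone level $\alpha$ test of $H_{0k}$ is at most $\mI(p_k\le\alpha)$, and may be replaced by it. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The first lemma uses neither steepness nor monotonicity of the $b_k$.

\begin{lemma}\label{lem:dual}
An optimal suite exists, $V=\min_w\sum_I\beta_I(w)$, and part 2 of Theorem~\ref{thm:main} holds. There are constants $\lambda_I\ge0$ such that every suite, feasible or not, satisfies
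\begin{equation}\label{eq:L}
L(\phi):=\Pi(\phi)+\sum_{I\in\F}\lambda_I\Big(\alpha-\int\phi_I\Big)\le V .
\end{equation}
Every optimal suite has $L(\phi)=V$, and $\int\phi_I=\alpha$ whenever $\lambda_I>0$.
\end{lemma}

\begin{proof}
Let $\mathcal B(\phi,w)=\sum_I\int\sigma_I^w\phi_I=\sum_k\int b_k\sum_{I\in\F_k}w_{kI}\phi_I$. Its minimum over allocations is $\Pi(\phi)$, and its maximum over feasible suites is $\sum_I\beta_I(w)$. The feasible suites and the allocations form nonempty, convex, weak$^*$ compact subsets of products of $L^\infty$ spaces. The function $\mathcal B$ is affine and weak$^*$ continuous in each argument separately. By the minimax theorem for such functions \citep{sion}, $\max_\phi\min_w\mathcal B=\min_w\max_\phi\mathcal B$, with both extrema attained. The conditions in part 2 say exactly that both inequalities in $\Pi(\phi)\le\mathcal B(\phi,w)\le\sum_I\beta_I(w)$ are equalities, so part 2 follows.

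Take a minimizing $w$, and let $\lambda_I=\inf\{t\ge0:\vol(N_I\cup\{\sigma_I^w>t\})\le\alpha\}$. This is finite because $\vol(N_I)<\alpha$. The Neyman--Pearson lemma on the complement of $N_I$ gives
\[
\beta_I(w)=\alpha\lambda_I+\max_{\mI_{N_I}\le f\le1}\int(\sigma_I^w-\lambda_I)f .
\]
Summing over $I$ and using $\Pi(\phi)\le\mathcal B(\phi,w)$ gives \eqref{eq:L}. For an optimal suite, $V=\Pi(\phi)\le L(\phi)\le V$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:mono}
There is a monotone optimal suite.
\end{lemma}

\begin{proof}
Take an optimal suite and fix $j$. For each $I\in\F$ containing $j$, replace $\phi_I$ by its non-increasing left-continuous rearrangement in the variable $p_j$. This preserves $\int\phi_I$. Since rearrangement preserves order, it also preserves $\phi_I\ge\mI_{N_I}$ and any monotonicity in other coordinates. On a line parallel to the $j$th axis, the set $\{d_k\ge u\}=\bigcap_{I\in\F_k}\{\phi_I\ge u\}$ is replaced by an initial interval of at least the same length. As $b_k$ is monotone, $\Pi$ does not decrease. Repeat for $j=1,\dots,K$.
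\end{proof}

We identify a nonrandomized suite with its rejection regions $A=(A_I)_{I\in\F}$, and write $R_k(A)=\{p:p_I\in A_I\text{ for all }I\in\F_k\}$. Fix $s$ and let $T=T_s$, which acts coordinatewise on each $(0,1)^I$. Put $J_I(p)=\prod_{i\in I}T'_{s,i}(p_i)$ and $J=J_{[K]}$.

\begin{lemma}[Comparison]\label{lem:slide}
Let $A$ and $A'$ be nonrandomized suites, not necessarily feasible, with $L(A')=V$. Put $C_k=R_k(A')\setminus T^{-1}R_k(A)$. For $p\in C_k$ put
\[
M_k(p)=\max\{J_I(p):\ I\in\F_k,\ (Tp)_I\notin A_I\}.
\]
Under Assumption~\ref{as:steep},
\begin{equation}\label{eq:slide}
\sum_k\int_{C_k}\big\{b_k(Tp)J(p)-b_k(p)M_k(p)\big\}\,dp\le V-L(A).
\end{equation}
The integrands are nonnegative, and they are positive where $b_k(p)>0$.
\end{lemma}

\begin{proof}
If $b_k(p)>0$, the fixed tests involving $k$ reject at $p$, and hence at $Tp$. So $b_k=a_k$ at both points. Also $(Tp)_I\notin A_I$ implies $(Tp)_I\notin N_I$. Multiplying \eqref{eq:steep} by $J_I(p)$ gives the claim about the integrands. In particular all integrals below are finite.

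Let $B_I=A_I'\setminus T^{-1}A_I$. First enlarge $A$ to $A^+_I=A_I\cup TB_I$, which contains $TA_I'$. Then $R_k(A^+)$ contains the disjoint sets $R_k(A)$ and $TC_k$. From $L(A^+)\le V$ and a change of variables,
\begin{equation}\label{eq:add}
\sum_k\int_{C_k}b_k(Tp)J(p)\,dp-\sum_I\lambda_I\int_{B_I}J_I\le V-L(A).
\end{equation}

Next, for $t>0$, shrink $A'$ by removing $B_I\cap\{J_I>t\}$ from each $A'_I$. The result is still a suite, because $TN_I\subseteq N_I\subseteq A_I$ shows that $B_I\cap N_I=\emptyset$. The points removed from $R_k(A')$ are exactly those of $C_k\cap\{M_k>t\}$. Since $A'$ maximizes $L$,
\[
\sum_I\lambda_I\vol(B_I\cap\{J_I>t\})\le\sum_k\int_{C_k\cap\{M_k>t\}}b_k .
\]
Integrating over $t>0$ gives $\sum_I\lambda_I\int_{B_I}J_I\le\sum_k\int_{C_k}b_kM_k$. Together with \eqref{eq:add}, this proves \eqref{eq:slide}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
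For any suite $\phi$ and $0<u\le1$, the level sets $A_I^u=\{\phi_I\ge u\}$ form a nonrandomized suite, and $\{d_k\ge u\}=R_k(A^u)$. Hence
\begin{equation}\label{eq:layer}
L(\phi)=\int_0^1L(A^u)\,du .
\end{equation}
If $\phi$ is optimal, Lemma~\ref{lem:dual} then gives $L(A^u)=V$ for a.e.\ $u$.

Take a monotone optimal $\phi$, and let $\phi^*$ be the suite with rejection regions $A_I^*=\{\phi_I=1\}$. It is monotone and nonrandomized, and it is feasible because $\phi^*_I\le\phi_I$. As $u\uparrow1$ we have $A_I^u\downarrow A_I^*$, so $L(A^*)=V$ by dominated convergence.

Now let $\phi'$ be any optimal suite, with decisions $d_k'$. Let $A'$ be one of its level-set suites with $L(A')=V$. Apply Lemma~\ref{lem:slide} with $A=A^*$ and $s=1-1/n$, for $n\ge2$. The right side of \eqref{eq:slide} is zero, so each $C_k\cap\{b_k>0\}$ is null. Thus for a.e.\ $p\in R_k(A')\cap\{b_k>0\}$, all the points $T_{1-1/n}p$ lie in $R_k(A^*)$. These points converge to $p$, and $R_k(A^*)$ is a lower set, so its boundary is null. Therefore $R_k(A')\cap\{b_k>0\}\subseteq R_k(A^*)$ up to a null set. Integrating over the levels of $\phi'$,
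\[
d_k'\le\mI_{R_k(A^*)}\quad\text{a.e.\ on }\{b_k>0\}.
\]
It follows that $V=\Pi(\phi')\le\Pi(\phi^*)\le V$, and that the last display is an equality. With Lemma~\ref{lem:dual}, this proves parts 1--3.

For part 4, average a monotone optimal suite over all relabelings. The average is feasible, monotone and invariant, and it is optimal because $\Pi$ is concave. Use it as $\phi$ above.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:lyap}]
Suppose all members of $\F$ contain $j$, and let $\phi$ be optimal. Let $v(x,u)\in\mathbb R^{1+|\F|}$ collect the contributions of the slice $p_j=x$ to the power and the sizes of $A^u$. For a Borel function $u:(0,1)\to(0,1]$, the nonrandomized suite $\{\phi_I\ge u(p_j)\}$ has power and sizes $\int v(x,u(x))\,dx$. Lyapunov's theorem says that the range of a nonatomic finite-dimensional vector measure is convex. Applied to splice two choices of $u(\cdot)$, it shows that these vectors form a convex set. A convex subset of Euclidean space contains the mean of any bounded random vector with values in it. So this set contains $\iint v(x,u)\,dx\,du$, which lists the power and sizes of $\phi$.
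\end{proof}

\subsection{Proof of Proposition \ref{prop:el}}\label{pf:el}

We prove the stronger property \eqref{eq:margin}. In every coordinate take $T_s(x)=H^{-1}(sH(x))$. Then
\[
T_s'(x)=\frac{s\,h(x)}{h(T_sx)},\qquad \log\frac{g(T_sx)}{g(x)}=\int_s^1e(T_tx)\,\frac{dt}t .
\]
For $I\ni k$ with $|I|=m$,
\[
\frac{a_k(T_sp)}{a_k(p)}\prod_{j\notin I}T_s'(p_j)=s^{K-m}\,\frac{g(T_sp_k)}{g(p_k)}\prod_{i\in I\setminus\{k\}}\frac{h(T_sp_i)}{h(p_i)},
\]
and each ratio on the right is at least one. Choose $0<\kappa\le1$ no larger than the slack in any of the assumed strict inequalities for $e$.

In case 1, the conditions $b_k(p)>0$ and $(T_sp)_I\notin N_I$ give $c_m<T_tp_k\le\alpha$ for $s\le t\le1$. The ratio for coordinate $k$ is then at least $s^{-(K-m+\kappa)}$. In case 2, $h=g$ and some $i\in I$ has $T_sp_i>c$. The ratio for that coordinate is at least $s^{-(K-2+\kappa)}$. This proves the first inequality in \eqref{eq:margin}. The second holds because $g/h$ is non-increasing and
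\[
a_k(T_sp)\prod_{j=1}^KT_s'(p_j)=s^K\,\frac{g(T_sp_k)}{h(T_sp_k)}\prod_{j=1}^Kh(p_j).
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:core}}\label{pf:core}

We may assume that $\phi$ is symmetric. Indeed, its average over relabelings is optimal, and equals one only where $\phi$ does.

\textbf{A bound on the multipliers.} Let $\Lambda_m=\sum_{|I|\ge m}\lambda_I$ for $m\ge2$. Multiply every $\phi_I$ with $|I|\ge m$ by $\mI(\min_{i\in I}p_i\le\xi)$. Each such test with $\lambda_I>0$ had size $\alpha$, and now has size at most $\alpha/2$. The product $b_kd_k$ changes only if $\xi<p_k\le\alpha$ and at least $m-1$ other $p$-values exceed $\xi$. Since $L$ cannot increase,
\[
\tfrac{\alpha}2\Lambda_m\le K\{G(\alpha)-G(\xi)\}\,\mP\{\mathrm{Bin}(K-1,1-H(\xi))\ge m-1\}.
\]
In particular $\Lambda_2\le\Gamma_0$. If $\pi<1$, let $Z\sim\mathrm{Bin}(K-1,1-\pi)$. Multiplying the success probability by a factor $\nu\ge1$ multiplies each binomial point mass by at most $\nu^{K-1}$, and lowering it lowers the upper tails. Hence
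\begin{equation}\label{eq:Lam}
\Lambda_m\le\Gamma\,\mP(Z\ge m-1).
\end{equation}

\textbf{Part 1.} Fix $k$ and set $p_k=x$. For a set $S\ni k$ of size $m\ge2$, define
\[
r_m(x)=\int\max_{I\in\F_k,\ I\subseteq S}(1-\phi_I)\,dp_{S\setminus\{k\}},\qquad
r(x)=\int(1-d_k)\prod_{j\ne k}h(p_j)\,dp_{[K]\setminus\{k\}},
\]
and let $r_1=0$. By symmetry $r_m$ does not depend on the choice of $S$, and it is non-decreasing in $m$. Under $h$, each $p_j$ is drawn from the uniform component with probability $1-\pi$. Conditioning on which coordinates are so drawn gives $r(x)\ge\mathbb E\,r_{1+Z}(x)$. By \eqref{eq:Lam},
\[
\sum_{I\in\F_k}\lambda_Ir_{|I|}(x)\le\sum_{m=2}^K\Lambda_m\{r_m(x)-r_{m-1}(x)\}\le\Gamma\,\mathbb E\,r_{1+Z}(x)\le\Gamma r(x).
\]
Now raise $\phi_I$ to one on $\{p_k\le c\}$, for all $I\in\F_k$. This increases $L$ by at least $\int_0^c\{g(x)-\Gamma\}r(x)\,dx$. Since $\phi$ maximizes $L$ and $g>\Gamma$ on $(0,c)$, we have $r=0$ a.e.\ on $(0,c)$. So $d_k=1$ a.e.\ on $\{p_k\le c\}$ for every $k$, which is the claim.

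\textbf{Part 2.} Let $v_m=\int_{(0,c]^I}(1-\phi_I)$ for $|I|=m$, and choose $m$ to maximize $v_m$. Raise every $\phi_I$ to one on $(0,c]^I$. The penalty in $L$ grows by at most $\Lambda_2v_m\le\Gamma_0v_m$. Each $k$ belongs to a set $I$ of size $m$, and $1-d_k\ge1-\phi_I$. So the power grows by at least $Kg(c)^mG(c)^{K-m}v_m$. Since $L$ cannot increase, $v_m=0$. \qed

\subsection{Proof of Theorem \ref{thm:normal} and Remark \ref{rem:holm}}\label{pf:normal}

It suffices to find a $c$ that satisfies Proposition~\ref{prop:core} and the matching case of Proposition~\ref{prop:el}, with $c_m=c$ in case 1. The problems with and without these cores then have the same optimal suites, up to null sets. Theorem~\ref{thm:main} applies to the former, and Lemma~\ref{lem:dual} gives the duality statements for the latter.

We use that $\Phi/\varphi$ is increasing, and Mills' bound $\xi=\Phi(-\zeta)\ge\varphi(\zeta)\zeta/(1+\zeta^2)$. Here $\xi\le1/12$, so $\zeta>1$. In cases 1--3 we have $\mu\ge2\zeta$, and therefore
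\begin{equation}\label{eq:G0}
\Gamma_0\le\frac{1-G(\xi)}{\xi}=\frac{\Phi(\zeta-\mu)}{\Phi(-\zeta)}\le\frac{\varphi(\zeta-\mu)}{\varphi(\zeta)}=g(\xi)\le1 .
\end{equation}

\textbf{Case 1.} Take $c=\Phi(-\mu/2)\le\xi$, so that $g(c)=1$ and $G(c)\ge1-\xi$. Proposition~\ref{prop:core} applies because $K(1-\xi)^K\ge K(1-\alpha/2)>1$. For $x\ge c$,
\[
e(x)\ge\frac{2\zeta\Phi(\zeta)}{\varphi(\zeta)}\ge\frac{2\zeta^2}{1+\zeta^2}\cdot\frac{1-\xi}{\xi}\ge4K-1 .
\]

\textbf{Cases 2 and 3.} Take $c=\xi$. For $\pi\in\{0,\frac12\}$, \eqref{eq:G0} gives $1-H(\xi)\le1-\pi$, so $\Gamma=\Gamma_0\le g(c)$. Let $\xi\le x\le\alpha$. In case 2 we have $\Phi(z)+\Phi(z+\mu)\ge1$ and $\varphi(z+\mu)\le\varphi(z)\le\varphi(\Phi^{-1}(\alpha))$. So $e(x)\ge\mu/\{2\varphi(\Phi^{-1}(\alpha))\}>K-2$. In case 3, $e(x)\ge\mu\xi/\varphi(\zeta)\ge\mu/(\zeta+1)\ge K$.

\textbf{Case 4.} The entries of Table~\ref{tab} are evaluations of the formulas for $g$, $\Gamma$, $\Gamma_0$ and $e$. It remains to bound $e$ to the right of $c$. For $\pi=1$, $e$ is increasing.

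For $\pi=\frac12$ we claim that $e$ is increasing on $z\le-\mu/2$. Put $y=z+\mu/2$. By \eqref{eq:enormal}, $e=\mu F/f$, where $f(y)$ is proportional to $\exp(-y^2/2)\cosh(\mu y/2)$ and $F(y)=\int_{-\infty}^yf$. The function $(\log f)'=-y+\frac\mu2\tanh(\mu y/2)$ is convex on $y\le0$, vanishes at $0$, and tends to $+\infty$ at $-\infty$. So for some $y_0\le0$ it is decreasing on $(-\infty,y_0]$ and nonpositive on $[y_0,0]$. On the first interval $f$ is log-concave, and on the second it is non-increasing. In both cases $F/f$ increases, which proves the claim.

The claim covers all $x\le0.05$ when $\mu\le3.1$. For $\mu=4$ and $-2\le z\le\Phi^{-1}(0.05)$, we have $\Phi(z)+\Phi(z+4)\ge1$ and $\varphi(z)+\varphi(z+4)<0.16$, so $e>25$.

\textbf{Remark \ref{rem:holm}.} Let $\mu=3.1$ and $c_m=0.025/m$. For $m=2,3,4,5$, formula \eqref{eq:enormal} gives $e(c_m)>8.2,\ 7.1,\ 6.4,\ 6.0$, respectively. For $6\le m\le10$ it gives $e(c_m)\ge e(c_{10})>4.9$. Since $e$ increases on $(0,0.05]$, case 1 of Proposition~\ref{prop:el} holds. A CT procedure with these cores dominates Holm's procedure at level $\alpha/2$. Conversely, if $D$ dominates that procedure, the tests built in \S~\ref{pf:red} reject on these cores. \qed

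\subsection{Proof of Proposition \ref{prop:comp}}\label{pf:comp}

Let $A^u$ denote the level sets of $\phi^n$, and put $s=1-\eta$. Each $\hat A_I=N_I\cup sA_I^s$ is a lower set. Since $sN_I\subseteq N_I$,
\[
\vol(\hat A_I)\le\vol(N_I)+s\vol(A^s_I\setminus N_I)\le\int\phi_I^n\le\alpha .
\]
So $\hat D$ is monotone and controls the FWER. Also $R_k(\hat A)\supseteq sR_k(A^s)$ and $b_k$ is monotone, so $\Pi(\hat D)\ge s^K\Pi(A^s)$.

In step 2 we may take $y_I$ to be the indicator of the cells contained in $A_I^*$. This choice loses from $R_k(A^*)$ only points in cells that meet both $R_k(A^*)$ and its complement. Hence $L(\phi^n)\ge\Pi(\phi^n)\ge V-\delta_n$. By \eqref{eq:L} and \eqref{eq:layer}, some $u\in(s,1)$ has $V-L(A^u)\le\delta_n/\eta$.

Apply Lemma~\ref{lem:slide} with $A=A^u$, $A'=A^*$ and $T=T_s$. By the first inequality in \eqref{eq:margin}, the integrand in \eqref{eq:slide} is at least $(1-s^\kappa)b_k(Tp)J(p)$. As $1-s^\kappa\ge\kappa\eta$, we get $\sum_k\int_{TC_k}b_k\le\delta_n/(\kappa\eta^2)$. By the second inequality, $\sum_k\int_{TR_k(A^*)}b_k\ge s^KV$. Finally $TR_k(A^*)\subseteq R_k(A^u)\cup TC_k$, so
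\[
\Pi(A^s)\ge\Pi(A^u)\ge s^KV-\frac{\delta_n}{\kappa\eta^2}.
\]
The result follows from $s^{2K}\ge1-2K\eta$. \qed

\section{Counterexamples}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

\textbf{A randomized suite.} For small $0<\eta<1$ put $t=\alpha/(1+\eta)$, and define $\tau$ by $2\tau t-t^2+(\alpha-t)^2/2=\alpha$. As $\eta\to0$, $\tau\to(1+\alpha)/2$, so we may assume $\alpha<\tau<1$. Let $\phi_I$ equal $1$ on $\{\min_Ip_i\le t,\ \max_Ip_i\le\tau\}$, equal $\frac12$ on $(t,\alpha]^I$, and vanish elsewhere. For $|I|=m$ its size is $\tau^m-(\tau-t)^m+(\alpha-t)^m/2$. This equals $\alpha$ for $m=2$. For $m\ge3$ it tends to $(\frac{1+\alpha}2)^m-(\frac{1-\alpha}2)^m<\alpha$. So $\phi$ is feasible for small $\eta$.

Let $E_k=\{p_k\le t,\ \max_jp_j\le\tau\}$ and $q_k(p)=\max(p_k,\frac12\max_jp_j)$. The function $q_k^{-\rho}$ is monotone, integrable, and homogeneous of degree $-\rho$. Let $\Pi'$ and $\Pi''$ be the objectives with coefficients $q_k^{-\rho}\mI_{E_k}$ and $q_k^{-\rho}\mI_{(0,\alpha]^K}$. The suite $\phi$ has $d_k=1$ on $E_k$, so it maximizes $\Pi'$.

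\textbf{A gap for $\Pi''$.} We claim that, for small $\eta$, every feasible monotone nonrandomized $A$ that maximizes $\Pi'$ has $\Pi''(A)<\Pi''(\phi)$.

Each pair region $A_{\{k,j\}}$ contains $\{\min\le t,\ \max\le\tau\}$ up to a null set, so it covers at most half of $(t,\alpha]^2$. Rescale that square to the unit square by $p=t(1+\eta x)$, and enlarge the covered part to a lower set of area $\frac12$. Let $\ell_{kj}(x)$ be the length of the section of this set when coordinate $k$ equals $x$. Then $\int\ell_{kj}=\frac12$ and $\int x\,\ell_{kj}(x)\,dx=\frac12\int\ell_{jk}^2$.

The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable \citep{es}. For the indicator of our lower set, this reads $\frac14\le\int\ell_{kj}(1-\ell_{kj})+\int\ell_{jk}(1-\ell_{jk})$. Thus
\begin{equation}\label{eq:es}
\int\ell_{kj}^2+\int\ell_{jk}^2\le\tfrac34 .
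\end{equation}

The regions $p_k\le t$ contribute equally to $\Pi''(A)$ and $\Pi''(\phi)$. Where $t<p_k\le\alpha$ and $p\in(0,\alpha]^K$, we have $q_k=p_k$. So the rest of $\Pi''(A)$ is at most $\eta t^{K-\rho}W$, where
\[
W=\sum_k\int_0^1(1+\eta x)^{-\rho}\prod_{j\ne k}\{1+\eta\ell_{kj}(x)\}\,dx .
\]
The rest of $\Pi''(\phi)$ is $\eta t^{K-\rho}(W_0+W_1)/2$, where $W_i$ is $W$ with all $\ell_{kj}\equiv i$. Put $n=K(K-1)$. Uniformly in the $\ell_{kj}$,
\[
W-W_0=\frac{n\eta}2+\eta^2\sum_k\Big\{\sum_{j<l;\ j,l\ne k}\int\ell_{kj}\ell_{kl}-\rho\sum_{j\ne k}\int x\,\ell_{kj}\Big\}+O(\eta^3).
\]
Using $\ell_{kj}\ell_{kl}\le(\ell_{kj}^2+\ell_{kl}^2)/2$, the coefficient of $\eta^2$ is at most $\frac12(K-2-\rho)\sum_k\sum_{j\ne k}\int\ell_{kj}^2$. By \eqref{eq:es}, this is at most $\frac3{16}(K-2-\rho)n$. On the other hand,
\[
\frac{W_1-W_0}2=\frac{n\eta}2+\frac{(K-2-\rho)n}4\,\eta^2+O(\eta^3).
\]
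Since $\rho<K-2$, the claim follows. Fix such an $\eta$.

\textbf{The objective.} Consider $M\Pi'+\Pi''$. Suppose that for every integer $M\ge1$ some feasible monotone nonrandomized suite does at least as well as $\phi$. These suites have $\Pi''\ge\Pi''(\phi)$, and their values of $\Pi'$ tend to $\Pi'(\phi)$. An $L^1$ limit of a subsequence would contradict the claim. So for some $M$, the maximum over such suites, which is attained by compactness, is strictly below $V$.

Both values are continuous under $L^1$ perturbations of the coefficients. In $M\mI_{E_k}+\mI_{(0,\alpha]^K}$, replace each one-dimensional indicator by a nearby continuous non-increasing function with values in $[0,1]$, and add a small positive multiple of $K-\sum_jp_j$. The result is continuous, positive and strictly decreasing in each coordinate. Multiplying it by $q_k^{-\rho}$ gives coefficients with all the stated properties, and Proposition~\ref{prop:red} completes the proof. \qed

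\subsection{Proof of Proposition \ref{prop:neg}}\label{pf:neg}

\textbf{Part 1.} For $\Pi_{avg}$, the BU pair tests are
\[
\phi_{\{i,j\}}=\mI\big[g(p_i)g(p_j)\{\mI(p_i\le\alpha)+\mI(p_j\le\alpha)\}>t\big],
\]
where $t>0$ gives size $\alpha$. Suppose BU attains $V$. Then it maximizes $L$. Write $\lambda=\lambda_{[3]}$, and maximize $L$ pointwise over $\phi_{[3]}$. It follows that, among nonrandomized pair tests, those of BU maximize
\[
\int\Big(\sum_kb_k\prod_{j\ne k}\phi_{\{k,j\}}-\lambda\Big)_+dp-\sum_{i<j}\lambda_{\{i,j\}}\int\phi_{\{i,j\}} .
\]
With the other two pair tests fixed, this equals $\int(S-\lambda_{\{1,2\}})\phi_{\{1,2\}}$ plus a constant. Here $S(p_1,p_2)$ is the increase in the integral over $p_3$ when $\phi_{\{1,2\}}(p_1,p_2)$ changes from $0$ to $1$.

Let $\iota(x)=g^{-1}(t/g(x))$, a decreasing involution of $(0,1)$. For small $x$, the curve $(x,\iota(x))$ separates $\{\phi_{\{1,2\}}=1\}$ from $\{\phi_{\{1,2\}}=0\}$. Near such a point we have $p_1,\iota(p_2)<\alpha<p_2,\iota(p_1)$. So, with $y=g(p_1)g(p_2)$,
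\[
S(p_1,p_2)=\int_0^{\iota(p_2)}\{(2yg-\lambda)_+-(yg-\lambda)_+\}+\int_{\iota(p_2)}^{\iota(p_1)}(yg-\lambda)_+ .
\]
This is continuous, so optimality forces $S=\lambda_{\{1,2\}}$ along the curve. But once $tg(x)>\lambda$,
\[
S(x,\iota(x))=\lambda x+\int_0^{\iota(x)}(tg-\lambda)_+ .
\]
If $\lambda=0$, this is $tG(\iota(x))$, which is not constant. If $\lambda>0$, the integral is constant for small $x$ because $g(1-)=0$, while $\lambda x$ is not. Either way we have a contradiction.

\textbf{Part 2.} The constant suite $\phi_I\equiv\alpha$ shows that $V\ge K\alpha G(\alpha)\ge K\alpha^2$. We show that the suites in question have power $o(K)$, uniformly.

Choose $t,C>0$ with $\exp(-t)-\exp(-t-C)>\alpha$, and let $m=\lceil K^{1/5}\rceil$. For large $K$, the set $\{\min\le C/m,\ \max\le1-t/m\}\subseteq(0,1)^m$ has volume greater than $\alpha$. So a symmetric monotone level $\alpha$ test of $m$ hypotheses cannot reject at $(C/m,1-t/m,\dots,1-t/m)$. Hence $H_{0k}$ is rejected only if $p_k<C/m$, or fewer than $m-1$ other $p$-values exceed $1-t/m$.

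Both $-\Phi^{-1}(C/m)$ and $\Phi^{-1}(1-t/m)$ are asymptotic to $\sqrt{(2/5)\log K}$. The first event therefore has probability $G(C/m)\to0$. Since $(\sqrt{2/5}+\sqrt{1/3})^2/2<3/4$, for large $K$ each other $p$-value exceeds $1-t/m$ with probability at least $1-G(1-t/m)\ge K^{-3/4}$. The number that do so is binomial with mean at least $(K-1)K^{-3/4}$, which is of larger order than $m$. By Chebyshev's inequality, the second event also has probability tending to zero. \qed

\end{document}
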